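\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\DeclareMathOperator{\KS}{C}
\newcommand{\edim}{\mathop{\mathit{dim}}\nolimits}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Borel maps that preserve dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the Borel maps (and, more generally, the analytic relations) between Euclidean spaces that increase the dimension of every set by at most a given factor. For packing dimension the answer is a weak form of the H\"older condition, which can also be expressed in terms of conditional Kolmogorov complexity. For Hausdorff dimension the same condition should hold outside a subset of the target space of Hausdorff dimension zero. In particular, a Borel map that preserves the packing dimension of all sets also preserves their Hausdorff dimension. We also prove that a Borel bijection of the Cantor space preserving the effective dimensions of all tuples moves the $n$-bit prefix of every sequence by $o(n)$ in information distance.
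\end{abstract}

\section{Introduction}

\subsection*{Inequalities for dimensions of projections}

Shannon entropy and Kolmogorov complexity satisfy the same linear inequalities~\cite{hrsv}. Shen~\cite{shen} found a geometric description of these inequalities: each of them is equivalent to a statement about the Hausdorff and packing dimensions of coordinate projections of an arbitrary subset of a Euclidean space. (For other linear projections see Fraser~\cite{fraser}.) He observed that this equivalence allows one, in principle, to deduce facts about complexity from facts about dimension, and not only the other way round.

We study this passage from dimension to complexity when the whole space is replaced by a given set. Let $G\subset\R^k\times\R^l$ and $\lambda>0$. For $S\subset G$, let $S_1$ and $S_2$ be the projections of $S$ onto the two factors. When is it true that
\begin{equation}\label{main}
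\dim S_2\le\lambda\dim S_1\qquad\text{for all } S\subset G\,?
\end{equation}
The analogous question for entropies is easy. The inequality $H(\eta)\le\lambda H(\xi)$ holds for all random pairs $(\xi,\eta)$ with values in a finite set $G$ exactly when $G$ is the graph of a function, as one sees by taking $\xi$ constant. For dimensions the question is nontrivial already for the graph of a function $f$, where~\eqref{main} says that $\dim f(A)\le\lambda\dim A$ for all subsets $A$ of the domain.

\subsection*{Maps that preserve dimension}

H\"older maps with exponent $1/\lambda$ have this property, so bi-Lipschitz maps preserve dimension. Weaker sufficient conditions are known, such as being quasi-Lipschitz~\cite{kor}, or various covering properties~\cite{kaufman,hawkes-pruitt,mrs}. Albeverio, Pratsiovytyi and Torbin~\cite{apt} proposed to view fractal geometry as the study of invariants of the group of all transformations that preserve Hausdorff dimension. Criteria for membership in this group have been found for special families, mostly for distribution functions of random variables with independent digits; see~\cite{apt,tv}. For arbitrary Borel maps $f\colon\R\to\R$, M\'ath\'e~\cite{mathe} proved that for each $d\in[0,1]$ some compact set of Hausdorff dimension $d$ has an image of dimension at most $d$. We know of no earlier condition that is necessary and sufficient for general maps.

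We give such a condition for every analytic set $G$ and for each of the two dimensions. (A set is \emph{analytic} if it is a projection of a Borel set. Graphs of Borel maps on Borel sets are analytic.) For packing dimension, \eqref{main} holds if and only if, with a suitable oracle, $\lambda n$ binary digits of $x$ determine $n$ digits of $y$ up to $o(n)$ bits of information, for every $(x,y)\in G$. For Hausdorff dimension the condition is the same, except that a set of values of $y$ of Hausdorff dimension zero is exempt.

\subsection*{Complexity and the point-to-set principle}

For $x\in\R^k$, let $(x)_n$ be the half-open dyadic cube with side $2^{-n}$ that contains $x$; a non-integer index is rounded down. For $x\in[0,1)^k$ this is just the list of the first $n$ binary digits of all coordinates. We write $\KS^X(p\cnd p')$ for the Kolmogorov complexity of $p$ given $p'$ with oracle $X$, and
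\[
E^X(p,p')=\max\bigl(\KS^X(p\cnd p'),\KS^X(p'\cnd p)\bigr)
\]
for the \emph{information distance}. We use the standard properties of complexity, including the chain rule with logarithmic precision; see~\cite{suv}.

The effective dimensions $\edim^X_H x$ and $\edim^X_p x$ of a point are the lower and upper limits of $\KS^X((x)_n)/n$. The \emph{point-to-set principle} of J.~Lutz and N.~Lutz~\cite{lutz} expresses the classical dimensions of any set $A$ through them:
\[
\dim_H A=\min_X\sup_{x\in A}\edim_H^X x,\qquad
\dim_p A=\min_X\sup_{x\in A}\edim_p^X x.
\]
Any countable table of finite objects can be stored in an oracle, and countably many oracles can be merged into one.

Section~\ref{sec:examples} gives two examples that suggest the answer. The answer is stated in Section~\ref{sec:statement} and proved in Section~\ref{sec:proof}. Section~\ref{sec:effective} treats Borel bijections of the Cantor space that preserve the \emph{effective} dimensions of all tuples; for them we get the same conclusion without any oracle.

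\section{Distortion of dimensions: examples}\label{sec:examples}

\subsection*{Example 1}

Kaufman~\cite{kaufman} proved that planar Brownian motion $W$ almost surely doubles the Hausdorff dimension of all sets of times simultaneously. One inequality follows from the H\"older property. The other one is~\eqref{main} for $G=\{(W(t),t)\colon t\in[0,1]\}$ and $\lambda=1/2$. This $G$ is not even the graph of a function. The inequality holds because the preimage of a disk of small radius $\delta$ can be covered by $\delta^{-\eps}$ intervals of length $\delta^2$.

Here is a general form of this property. Call a set $G\subset\R^k\times\R^l$ \emph{$\lambda$-tame} if for every $\eps>0$ it is a countable union of sets $P$ such that
\begin{quote}
for all sufficiently large $n$ (depending on $P$), every value of $(x)_{\lambda n}$ occurs together with at most $2^{\eps n}$ values of $(y)_n$ as $(x,y)$ ranges over $P$.
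\end{quote}
In other words, each piece sends a cube with side about $\delta^\lambda$ into at most $\delta^{-\eps}$ cubes with side $\delta$. These cubes need not be close to each other.

\begin{proposition}\label{easy}
A set $G$ is $\lambda$-tame if and only if there is an oracle $X$ such that
\begin{equation}\label{cond}
\KS^X\bigl((y)_n\cnd (x)_{\lambda n}\bigr)=o(n)
\end{equation}
for every $(x,y)\in G$. In this case~\eqref{main} holds for both Hausdorff and packing dimensions.
\end{proposition}

\begin{proof}
Suppose that $G$ is $\lambda$-tame. For each $\eps=1,1/2,1/3,\ldots$, each piece $P$, each large $n$ and each value of $(x)_{\lambda n}$, store the list of possible values of $(y)_n$ in the oracle. Then the complexity in~\eqref{cond} is at most $\eps n+O(\log n)$ for every such $\eps$. Conversely, given~\eqref{cond}, take as the $i$th piece the set of points of $G$ where this complexity is at most $\eps n-1$ for all $n\ge i$.

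Now let $S\subset G$, and let $Y$ be an oracle that computes $X$ and attains the minimum in the point-to-set principle for $S_1$. We have $\KS^Y((y)_n)\le\KS^Y((x)_{\lambda n})+o(n)$ on $S$. The numbers $\lfloor\lambda n\rfloor$ have bounded gaps, so $\edim^Y y\le\lambda\edim^Y x$ for both kinds of effective dimension, and~\eqref{main} follows.
\end{proof}

\subsection*{Example 2}

Let $K\subset[0,1]$ consist of the numbers whose binary digits vanish outside the intervals of positions $((2i)!,(2i+1)!]$. Then $\dim_H K=0$ and $\dim_p K=1$. Let $K'\subset[2,3]$ be a Cantor set of packing dimension zero. Exchange $K$ and $K'$ by a homeomorphism and leave the other points of $\R$ in place. This Borel bijection preserves the Hausdorff dimension of every set. It raises the packing dimension of $K'$ from $0$ to $1$, so its graph is not $\lambda$-tame for any $\lambda$.

\section{General statement}\label{sec:statement}

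For analytic sets, these two examples show all that can happen.

\begin{theorem}\label{packing}
Let $G\subset\R^k\times\R^l$ be analytic and let $\lambda>0$. The following are equivalent\textup:
\begin{itemize}
\item[\textup{(a)}] $\dim_p S_2\le\lambda\dim_p S_1$ for all $S\subset G$\textup;
\item[\textup{(b)}] the same inequality holds for all compact $S\subset G$\textup;
\item[\textup{(c)}] $G$ is $\lambda$-tame.
\end{itemize}
\end{theorem}

\begin{theorem}\label{hausdorff}
Let $G\subset\R^k\times\R^l$ be analytic and let $\lambda>0$. The following are equivalent\textup:
\begin{itemize}
\item[\textup{(a)}] $\dim_H S_2\le\lambda\dim_H S_1$ for all $S\subset G$\textup;
\item[\textup{(b)}] the same inequality holds for all compact $S\subset G$\textup;
\item[\textup{(c)}] $G\setminus(\R^k\times N)$ is $\lambda$-tame for some Borel set $N\subset\R^l$ with $\dim_H N=0$.
\end{itemize}
\end{theorem}

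So for analytic $G$ the packing version of~\eqref{main} implies the Hausdorff version. Conversely, the Hausdorff version implies the packing version once a set of Hausdorff dimension zero is removed from $\R^l$.

We say that a map \emph{preserves} a dimension if every subset of its domain has the same dimension as its image.

\begin{corollary}\label{maps}
Let $A\subset\R^k$ be a Borel set and let $f\colon A\to\R^l$ be a Borel map.

\textup{(i)} The map $f$ preserves packing dimension if and only if there is an oracle $X$ such that
\begin{equation}\label{close}
E^X\bigl((x)_n,(f(x))_n\bigr)=o(n)
\end{equation}
for every $x\in A$.

\textup{(ii)} The map $f$ preserves Hausdorff dimension if and only if~\eqref{close} holds for some $X$ and all $x\in A$ outside a set $N\subset A$ with $\dim_H N=\dim_H f(N)=0$.

In particular, if $f$ preserves packing dimension, it preserves Hausdorff dimension.
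\end{corollary}

By Proposition~\ref{easy}, condition~\eqref{close} can be stated without complexity: both the graph and the transposed graph are $1$-tame.

\begin{proof}
Sufficiency follows from Proposition~\ref{easy}. For necessity, apply the theorems to the graph and to its transpose. In (ii) this gives exceptional sets $N_2\subset\R^l$ and $N_1\subset\R^k$. Put $N=(N_1\cap A)\cup f^{-1}(N_2)$. Since $f$ preserves Hausdorff dimension, both $N$ and $f(N)$ have dimension zero.
\end{proof}

We can now find all the coordinatewise Borel changes of variables under which the quantities in Shen's theorem are invariant.

\begin{corollary}\label{products}
Let $d\ge2$, let $f_1,\ldots,f_d\colon\R\to\R$ be Borel maps, and let $F=f_1\times\dots\times f_d$. Then $F$ preserves Hausdorff dimension if and only if every $f_i$ preserves packing dimension. In this case, for every $S\subset\R^d$, each coordinate projection of $F(S)$ has the same Hausdorff and packing dimensions as the corresponding projection of $S$.
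\end{corollary}

\begin{proof}
Condition~\eqref{close} passes from maps to their products, which gives the ``if'' part and the last claim. Conversely, let $N\subset\R^d$ be the exceptional set for $F$. Its projection along the $i$th axis has dimension zero, so it misses some point $u\in\R^{d-1}$. Thus~\eqref{close} holds for $F$ on the entire line over $u$. Add the coordinates of $u$ and their images to the oracle; this gives~\eqref{close} for $f_i$.
\end{proof}

\section{From dimensions to complexities}\label{sec:proof}

In both theorems (a)$\Rightarrow$(b) is trivial and (c)$\Rightarrow$(a) follows from Proposition~\ref{easy}. To prove (b)$\Rightarrow$(c) we use a game. A winning strategy for one player gives a compact set that violates~\eqref{main}, and a winning strategy for the other gives an oracle for~\eqref{cond}.

The scheme is that of the unfolded perfect set game~\cite[Section 21]{kechris}; a related covering dichotomy is due to Solecki~\cite{solecki}. Games that compute the dimension of a single set appear in~\cite{dfsu,cfj}. Our game has to make one projection large while keeping the other one small.

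\subsection*{The game}

Condition (c) is stable under countable unions, so we may assume that $G\subset[0,1)^{k+l}$. We identify points with their binary expansions (those that do not end with all ones). An analytic set is the projection of a closed set along the Baire space, and the Baire space is homeomorphic to the set of binary sequences with infinitely many ones. So there is a tree $T$, whose \emph{nodes of length $m$} are triples $((x)_m,(y)_m,(w)_m)$, with the following property:
\begin{quote}
$(x,y)\in G$ if and only if $(x,y,w)$ is a branch of $T$ for some binary sequence $w$ with infinitely many ones.
\end{quote}

Alice begins by choosing a node of $T$. In each round she names a \emph{type} $\theta$, which determines a length greater than that of the current node. Then she makes an \emph{offer}: a nonempty set of nodes of $T$ that have this length and extend the current node. Bob selects one of them, and it becomes the current node. The rules, given separately for the two theorems, say which initial nodes, types and offers are legal, and declare some types \emph{narrow}. Alice wins if she always has a legal move, uses narrow types infinitely often, and the resulting sequence $w$ has infinitely many ones. The winning condition is Borel, so the game is determined~\cite[Theorem 20.5]{kechris}.

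Suppose that Alice follows a winning strategy. Bob has finitely many options in each round, so the possible outcomes $(x,y)$ form a \emph{compact} set $S\subset G$.

To describe the other case, call a sequence $r=(\nu_0,\theta_1,\nu_1,\ldots,\theta_i,\nu_i)$ a \emph{route} if $\nu_0$ is a legal initial node, the types are legal, and each node belongs to $T$ and extends the previous one to the length prescribed by the type. Infinite routes are defined in the same way. A route does not record the offers, so it has a short description.

\begin{lemma}\label{bob}
If Bob has a winning strategy, then one can assign a set of nodes $B(r,\theta)$ to every finite route $r$ and every type $\theta$ legal after it, so that\textup:
\begin{itemize}
\item[\textup{(i)}] the nodes in $B(r,\theta)$ extend the last node of $r$ to the length prescribed by $\theta$, and no subset of $B(r,\theta)$ is a legal offer of type $\theta$\textup;
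\item[\textup{(ii)}] every infinite route with infinitely many narrow types and infinitely many ones in $w$ has an initial part $(r,\theta,\nu)$ with $\nu\in B(r,\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction we attach to some routes finite plays consistent with Bob's strategy. To $(\nu_0)$ we attach the opening move $\nu_0$. Suppose that a play is attached to $r$. If Alice can continue it by an offer of type $\theta$ to which Bob replies $\nu$, choose one such offer and attach the longer play to $(r,\theta,\nu)$. Let $B(r,\theta)$ consist of the extensions $\nu$ of the prescribed length for which there is no such offer. It contains no legal offer, since Bob would have to select an element of that offer. For routes without an attached play let $B(r,\theta)=\varnothing$. An infinite route violating (ii) would give a play that is consistent with Bob's strategy and is won by Alice.
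\end{proof}

\subsection*{Packing dimension}

\begin{proof}[Proof of Theorem~\textup{\ref{packing}}]
Assume (b) and fix $\eps>0$. Any initial node is legal. At a node of length $m$, a type is an integer $n>\max(m,\lambda,1)$, and it prescribes the length $n^2$. A legal offer consists of exactly $\lceil2^{\eps n}\rceil$ nodes with the same $(x)_{\lambda n}$ and pairwise different $(y)_n$. All types are narrow.

Suppose that Alice wins, and let $S$ be the set of outcomes. For any oracle $Y$, Bob can always select a node with $\KS^Y((y)_n)\ge\eps n-1$. Hence $\dim_p S_2\ge\eps$.

To bound $\dim_p S_1$, use Alice's strategy as an oracle. Consider a round of type $n$ that starts at length $m$, and let $m<j\le n^2$. Bob's earlier choices can be described by $O(\sqrt m)$ bits, and they determine the current offer. To specify $(x)_j$, it is then enough to give either Bob's current choice or the digits of $x$ between positions $\lambda n$ and $j$. So the complexity of $(x)_j$ is at most $c+o(j)$, where
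\[
c=\min\bigl(\eps n,\;k\max(0,j-\lambda n)\bigr).
\]
If $c>0$, then $j\ge\lambda n+c/k\ge c(\lambda/\eps+1/k)$. Therefore $\dim_p S_1\le(\lambda/\eps+1/k)^{-1}<\eps/\lambda$, contrary to (b).

So Bob wins. Let $X_\eps$ be an oracle that stores $\lambda$ and the sets $B(r,n)$. Suppose that for some $(x,y)\in G$ we have
\[
\KS^{X_\eps}\bigl((y)_n\cnd(x)_{\lambda n}\bigr)\ge2\eps n
\]
for infinitely many $n$. Take a branch $(x,y,w)$ with infinitely many ones in $w$, and let $r$ be a finite route along it. By Lemma~\ref{bob}(i), the nodes of $B(r,n)$ with a given $(x)_{\lambda n}$ have at most $2^{\eps n}$ values of $(y)_n$. So if our branch passes through $B(r,n)$, the complexity above is at most $\eps n+O(\log n)$, with a constant that depends on $r$. Hence the branch avoids $B(r,n)$ for some $n$, and we extend $r$ using this type. Repeating this step, we contradict Lemma~\ref{bob}(ii).

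Merging the oracles $X_\eps$ for $\eps=1,1/2,1/3,\ldots$, we get~\eqref{cond} on all of $G$.
\end{proof}

\subsection*{Hausdorff dimension}

Now $S_2$ has to be large at all scales, while $S_1$ has to be small only at some scales. These scales may depend on the point, so Alice should be allowed to wait for them. Fix $\eps\in(0,1)$ and put
\[
D=k+l+2,\qquad L=\lceil D/\eps\rceil,\qquad a=\min\Bigl(\eps,\frac{\eps^2}{k\lambda}\Bigr),
\]
\[
t=a/L,\qquad s=\Bigl(1-\frac{\eps}{2l}\Bigr)t.
\]
At a node of length $m$ there is one \emph{plain} type, which prescribes the length $m'=m^2$. There is also a narrow type for each integer $n$ with $m^2\le n<m^4$, which prescribes the length $m'=m^8$. A legal offer must carry a probability distribution such that, for all~$\tau$,
\begin{equation}\label{spread}
\Pr[(y)_j=\tau]\le2^{-tj}\quad(Lm\le j\le m'),\qquad
\Pr[(y)_{m'}=\tau]\le2^{-am'}.
\end{equation}
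For an offer of narrow type $n$ we require in addition that $(x)_{\lambda n}$ takes at most $\lceil2^{sn}\rceil$ values on it.

For a narrow type $n$, write $h=\lceil(1-\eps/l)n\rceil$. The initial node must be so long that the inequalities
\[
Lm\le m^2,\qquad Lm<h,\qquad \lambda n\le m^8,\qquad th+1\le sn
\]
hold for all $m$ starting from its length and for all $n\in[m^2,m^4)$.

We need to know what a set without legal offers looks like. Call a distribution on nodes of length $m'$ \emph{spread from $j_0$} if each value of $(y)_j$ has probability at most $2^{-aj}$ whenever $j_0\le j\le m'$. The first lemma is the finite version of Frostman's lemma.

\begin{lemma}\label{frostman}
Suppose that a set $B$ of nodes of length $m'$ carries no distribution spread from $j_0$, where $j_0\le m'$. Then there are sets $F_j$ \textup($j_0\le j\le m'$\textup) with $\#F_j\le2^{aj}$ such that every node of $B$ has $(y)_j\in F_j$ for some $j$.
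\end{lemma}

\begin{proof}
Among the measures on $B$ that obey the bounds $2^{-aj}$, take one of maximal total mass. This mass is less than $1$, since otherwise we could normalize the measure. Let $F_j$ consist of the values of $(y)_j$ that have mass exactly $2^{-aj}$. If a node of $B$ avoided all these sets, we could increase its mass.
\end{proof}

\begin{lemma}\label{narrow}
Suppose that $B$ is a set of extensions of a node of length $m$ to length $m^8$, and that it contains no legal offer of narrow type $n$. Then there are sets $F_j$ \textup($Lm\le j<h$\textup) and $F_{\sigma,j}$ \textup($h\le j\le m^8$\textup), each of size at most $2^{aj+1}$, such that every node of $B$ satisfies, for some $j$,
\[
(y)_j\in F_j\qquad\text{or}\qquad (y)_j\in F_{\sigma,j}\ \text{ with }\sigma=(x)_{\lambda n}.
\]
\end{lemma}

\begin{proof}
We try to build a distribution in $Q=\lceil2^{sn}\rceil$ steps, starting from the zero measure. For $Lm\le j<h$, call a value of $(y)_j$ \emph{saturated} if its current mass is at least $2^{-tj-1}$. Call a node of $B$ \emph{free} if none of its values $(y)_j$ is saturated. At each step we look for a value $\sigma$ such that the free nodes with $(x)_{\lambda n}=\sigma$ carry a distribution spread from $h$. If there is one, we add this distribution, with weight $1/Q$, to the current measure.

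Suppose that all $Q$ steps succeed. The result is a distribution spread from $h$, and $(x)_{\lambda n}$ takes at most $Q$ values on its support. A saturated value receives no further mass. So for $Lm\le j<h$ every value of $(y)_j$ has mass at most $2^{-tj-1}+1/Q\le2^{-tj}$; here we use $th+1\le sn$. Since $t\le a$, the support is a legal offer, a contradiction.

So some step fails. Let $F_j$ be the set of saturated values of $(y)_j$ at this moment; it has at most $2^{tj+1}$ elements. For each $\sigma$, apply Lemma~\ref{frostman} to the free nodes with $(x)_{\lambda n}=\sigma$ to get the sets $F_{\sigma,j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{hausdorff}}]
Assume (b).

\textbf{1}. Suppose that Alice wins, and let $S$ be the set of outcomes. With her strategy as an oracle, the current node determines the play so far and the next offer. So in a round of narrow type $n$ the complexity of $(x)_{\lambda n}$ is at most $sn+O(m)=sn+O(\sqrt n)$. Every play has infinitely many such rounds, hence $\dim_H S_1\le s/\lambda$.

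Now let Bob make his choices at random, using distributions that satisfy~\eqref{spread}. This defines a probability measure on $S_2$. Fix a large $j$ and a value $\tau$, and consider the first round whose new length $m'$ satisfies $j\le Lm'$. Its old length satisfies $Lm\le j$. The length $m'$ is announced before Bob's choice, so we may condition on the play up to this choice. The conditional probability of $(y)_j=\tau$ is at most $2^{-tj}$. For $j\le m'$ this is the first inequality in~\eqref{spread}. For $j>m'$ it follows from the second one, because $am'=tLm'\ge tj$. By the mass distribution principle,
\[
\dim_H S_2\ge t>s\ge\lambda\dim_H S_1,
\]
contrary to (b).

\textbf{2}. So Bob wins, and we have the sets $B(r,\theta)$. If $\theta$ is plain, then $B(r,\theta)$ carries no distribution spread from $Lm$, and we apply Lemma~\ref{frostman} to it. If $\theta$ is narrow, we apply Lemma~\ref{narrow}. Let $X_\eps$ be an oracle that stores all the resulting sets $F_j$ and $F_{\sigma,j}$, indexed by $(r,\theta)$. In this step all complexities are relative to $X_\eps$. We claim that no point $(x,y)\in G$ has both of the following properties:
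\begin{align}
\KS((y)_j)&\ge3\eps j&&\text{for all large } j,\label{big}\\
\KS\bigl((y)_n\cnd(x)_{\lambda n}\bigr)&\ge3\eps n&&\text{for infinitely many } n.\label{bad}
\end{align}

Suppose that some point has them. Take a branch $(x,y,w)$ with infinitely many ones in $w$, and build a route along it as follows. Start with a sufficiently long node. Use plain rounds until the interval $[m^2,m^4)$ contains some $n$ that satisfies~\eqref{bad}. This must happen, since consecutive intervals are adjacent. Then use the narrow type $n$, and repeat.

By Lemma~\ref{bob}(ii), the branch passes through some set $B(r,\theta)$ on this route. Let $m$ be the length of the last node of $r$. The pair $(r,\theta)$ is determined by this node, the initial length and the list of types. So it can be described by $(k+l+1)m+O(\log^2m)\le Dm$ bits.

If $(y)_j\in F_j$ for some $j\ge Lm$, then
\[
\KS((y)_j)\le Dm+aj+O(\log j)\le2\eps j+O(\log j),
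\]
contrary to~\eqref{big}. Otherwise $\theta$ is a narrow type $n$, and $(y)_j\in F_{\sigma,j}$ for $\sigma=(x)_{\lambda n}$ and some $j\in[h,m^8]$. Since $m\le\sqrt n$, we get
\[
\KS((y)_j\cnd\sigma)\le aj+O(\sqrt n).
\]
There are two cases.
\begin{itemize}
\item If $k\lambda n\le\eps j$, we add the digits of $\sigma$ to the description. This gives $\KS((y)_j)\le2\eps j+O(\sqrt j)$, contrary to~\eqref{big}.
\item If $k\lambda n>\eps j$, then $aj\le\eps n$. To get $(y)_n$ from $(y)_j$ we need at most $l(n-h)\le\eps n$ more digits. This gives $\KS((y)_n\cnd\sigma)\le2\eps n+O(\sqrt n)$, contrary to the choice of $n$.
\end{itemize}
The constants in these estimates do not depend on the initial node, so we indeed get a contradiction when this node is long enough. The claim is proved.

\textbf{3}. Merge the oracles $X_\eps$ for $\eps=1/2,1/3,\ldots$ into one oracle $X$. The set $N=\{y\colon\edim^X_H y=0\}$ is Borel and has Hausdorff dimension zero. If $(x,y)\in G$ has $y\notin N$ and violates~\eqref{cond}, then it satisfies~\eqref{big} and~\eqref{bad} for small $\eps$, which is impossible. By Proposition~\ref{easy}, the set $G\setminus(\R^k\times N)$ is $\lambda$-tame.
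\end{proof}

\section{Effective dimensions}\label{sec:effective}

The oracle in Corollary~\ref{maps} is needed: consider the translation by a random number. It is natural to ask whether it disappears when the map preserves effective dimensions. Dimensions of single points are not enough, since one may exchange two independent random points. For Borel bijections, dimensions of tuples are enough.

We work in the Cantor space $\Omega=\{0,1\}^{\mathbb N}$, where $(x)_n$ is the $n$-bit prefix of $x$. For a tuple $\bar x$ we write $\KS_n(\bar x)$ for the complexity of the tuple of its $n$-bit prefixes.

\begin{theorem}\label{rigid}
For a Borel bijection $f\colon\Omega\to\Omega$ the following are equivalent\textup:
\begin{itemize}
\item[\textup{(a)}] $\edim_H(f(x_1),\ldots,f(x_k))=\edim_H(x_1,\ldots,x_k)$ for all finite tuples\textup;
\item[\textup{(b)}] the same holds for $\edim_p$\textup;
\item[\textup{(c)}] $E((x)_n,(f(x))_n)=o(n)$ for every $x\in\Omega$.
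\end{itemize}
\end{theorem}

Clearly (c) implies (a) and (b). For the converse we need two lemmas. Write $y\preceq\bar x$ if $\KS_n(\bar x,y)=\KS_n(\bar x)+o(n)$. The first lemma expresses packing dimension through Hausdorff dimension, and the relation $\preceq$ through packing dimension. Its first part is a pointwise form of a formula of Bishop and Peres~\cite{bp} and Xiao~\cite{xiao}.

\begin{lemma}\label{define}
Let $\bar x\in\Omega^k$, and let $\bar w$ range over $\Omega^k$. Then

\textup{(i)} $\edim_p\bar x=\sup_{\bar w}\,[\edim_H(\bar x,\bar w)-\edim_H\bar w]$\textup;

\textup{(ii)} $y\preceq\bar x$ if and only if $\edim_p(\bar x,y,\bar w)=\edim_p(\bar x,\bar w)$ for all $\bar w$.
\end{lemma}

\begin{proof}
(i) The difference always lies between $0$ and $\edim_p\bar x$. Let $0<\delta<\edim_p\bar x$, and take a rapidly growing sequence $n_i$ with $\KS_{n_i}(\bar x)\ge\delta n_i$. Put $b_i=\lceil(1-\delta/k)n_i\rceil$. Let all components of $\bar w$ vanish on the intervals $(b_i,n_i]$, and let the other bits be random relative to $\bar x$ and these intervals. Then $\edim_H\bar w\le k-\delta$. For $b_i\le n<b_{i+1}$, the number of prescribed zeros in $(\bar w)_n$ is
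\[
\delta n_i-k\max(0,n_i-n)+o(n)\le\KS_n(\bar x)+o(n).
\]
Hence $\edim_H(\bar x,\bar w)\ge k$.

(ii) The ``only if'' part is clear. Suppose that $\KS_{n_i}(\bar x,y)\ge\KS_{n_i}(\bar x)+\delta n_i$ for some $\delta>0$ and some sequence with $n_i>n_{i-1}^4$. Put $b_i=\min(n_i,\lceil\KS_{n_i}(\bar x)/k+\sqrt{n_i}\,\rceil)$. Let $\bar w$ vanish outside the intervals $(b_i,n_i]$, and let its bits in the $i$th interval be incompressible given $(\bar x,y)_{n_i}$. The chain rule at lengths $n_i$ gives $\edim_p(\bar x,y,\bar w)\ge k+\delta$. On the other hand, for $b_i<n\le b_{i+1}$ we have $\log n_i=O(\log n)$ and $n_{i-1}\le\sqrt n$, so
\begin{align*}
\KS_n(\bar x)&\le kb_i+k\max(0,n-n_i)+o(n),\\
\KS_n(\bar w)&\le k(\min(n,n_i)-b_i)+o(n).
\end{align*}
Adding these bounds, we get $\edim_p(\bar x,\bar w)\le k$.
\end{proof}

The second lemma encodes a string $z$ by a graph of small degree. Unless a string $v$ nearly determines $z$, maps into a neighborhood of $v$ cannot distinguish the edges of this graph from random pairs. (Compare the expanders with respect to a metric space studied by Mendel and Naor~\cite{mn}.) For integers $R,b\ge0$, let
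\[
\rho(v,R,b)=\{(p,p')\colon \KS(p\cnd v)<R,\ \KS(p'\cnd v)<R,\ E(p,p')\le b\}.
\]

\begin{lemma}\label{sampler}
Given $i\ge2$, one can compute permutations $\pi_{z,j}$ of $\{0,1\}^i$, indexed by strings $z$ of length at most $i^2$ and by $j\in\{1,\ldots,80i^6\}$, with the following property. Let $R,b\le i^2$ and $\KS(z\cnd v)>4R+c_0\log i$, where $c_0$ is an absolute constant. Then for arbitrary string-valued functions $F,F'$ on $\{0,1\}^i$ the probabilities of the events
\[
\bigl(F(u),F'(\pi_{z,j}(u))\bigr)\in\rho(v,R,b)\quad\text{and}\quad\bigl(F(u),F'(u')\bigr)\in\rho(v,R,b)
\]
differ by at most $i^{-2}$. Here $u,u',j$ are independent and uniform.
\end{lemma}

\begin{proof}
Let $R\le i^2$ and let $\rho$ be any binary relation on $\{1,\ldots,2^R\}$. Call $z$ \emph{exceptional} for $\rho$ if the two probabilities, computed for $\rho$, differ by more than $i^{-2}$ for some $F,F'$ with values in $\{1,\ldots,2^R\}$.

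Choose the permutations independently at random. Fix $z,\rho,F,F'$ and count the pairs $(u,j)$ for which the first event occurs. A transposition in one permutation changes this count by at most $2$. Revealing the values of the permutations one by one and using Azuma's inequality, we see that the difference exceeds $i^{-2}$ with probability at most $2\exp(-10i^22^i)$. There are at most $2^{2i^22^i}$ pairs $F,F'$. So $z$ is exceptional for $\rho$ with probability at most $2^{-8i^2}$, independently for different $z$.

There are fewer than $2^{i^2+1}$ strings $z$, so the probability that at least $4^R$ of them are exceptional for $\rho$ is at most $2^{-6i^24^R}$. The sum of these bounds over all $2^{4^R}$ relations and all $R$ is less than $1$. Thus exhaustive search finds permutations for which every relation has fewer than $4^R$ exceptional strings.

Fewer than $2^R$ strings occur in $\rho(v,R,b)$. Number them and give one extra number to all other strings; this produces a relation $\rho$ as above. The set $\rho(v,R,b)$ is enumerable given $v,R,b$, so it can be computed if we also know its size, which takes $2R$ bits. Another $2R$ bits specify an exceptional string. Hence $\KS(z\cnd v)\le4R+O(\log i)$ for every exceptional $z$.
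\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{rigid}}]
Since $f$ is onto, Lemma~\ref{define}(i) shows that (a) implies (b). Assume (b). By Lemma~\ref{define}(ii), $f$ preserves the relation $\preceq$. The map $f^{-1}$ is also Borel and satisfies (b), so it is enough to prove that $\KS((x)_n\cnd g(x))=o(n)$ for every $x$, where $g(x)=(f(x))_n$. We prove this first for random $x$ and then for all $x$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\textbf{1}. \emph{For every oracle $Z$, we have $\edim_H^Z f(z)=1$ for almost all $z$.} Let $v$ and $y$ be independent uniform sequences, and let $z=f^{-1}(v)\oplus y$ (bitwise addition). Then $z$ is uniform and $v\preceq(f(y),f(z))$. Almost surely $v$ is random relative to $Z$ and $f(y)$, and the claim follows.

Together with (b), this gives the following fact. If $x$ and $x'$ are uniform, possibly dependent, and $\edim_p(x,x')\le1+\eta$ almost surely, then almost surely
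\begin{equation}\label{lip}
E(g(x),g(x'))\le\eta n+o(n).
\end{equation}

\textbf{2}. Fix $\eps\in(0,1/4)$, and put $q=\lceil20/\eps\rceil$ and $\beta=\eps/(10q)$. Cut the set of positions into consecutive blocks of lengths $2,3,4,\ldots$, and divide the blocks into $q$ classes according to their lengths modulo $q$. Given $n$, let $m$ be the last block boundary not exceeding $(1-\eps)n$. Call the blocks after position $m$ \emph{late}. For large $n$ their lengths $i$ satisfy $i^2\ge n$. Put $\Delta(x)=\KS((x)_m\cnd g(x))$.

Fix one class. Let $x$ be uniform, and obtain $x'$ from $x$ by resampling the late blocks of this class. We claim that
\begin{equation}\label{resample}
\Pr\bigl[\Delta(x)\ge2\eps n\ \text{ and }\ E(g(x),g(x'))>3\beta n\bigr]\to0.
\end{equation}

Let $y$ be the sequence of bits of $x$ outside the chosen class, and let $z_i$ be the part of $y$ that precedes the block of length $i$. We define two more uniform sequences with the same~$y$.
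\begin{itemize}
\item In $x^\circ$, all blocks of the class are resampled.
\item In $x^*$, each block $u$ of the class is replaced by $\pi_{z_i,j_i}(u)$, where $i$ is its length and the indices $j_i$ are independent and uniform.
\end{itemize}
We have $\edim_p(x,x^*)\le1$, since the indices needed for the first $n$ positions take $O(\sqrt n\log n)$ bits. The pairs $(x^\circ,x)$ and $(x^\circ,x^*)$ have dimension at most $1+1/q$. Put $v=g(x^\circ)$, $R=\lceil2n/q\rceil$ and $\rho=\rho(v,R,\lfloor\beta n\rfloor)$. By~\eqref{lip}, $(g(x),g(x^*))\in\rho$ with high probability.

Let $H$ be the event that $\KS(z_i\cnd v)>4R+c_0\log i$ for all late blocks of the class. It depends only on $x^\circ$. Outside an event of vanishing probability, $\Delta(x)\ge2\eps n$ implies $H$. Indeed, from $g(x)$ we get $v$ using $n/q+o(n)$ bits, and from $z_i$ we get $(x)_m$ using another $n/q+o(n)$ bits. So for $i\le n$ we have
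\[
\KS(z_i\cnd v)\ge2\eps n-2n/q-o(n)>4R+c_0\log i.
\]
For $i>n$ we use that $v$ has only $n$ bits, while almost surely $\KS(z_i)\ge i^2/8$ for all large~$i$.

Now we use a hybrid argument. Obtain $\tilde x$ from $x^*$ by resampling the late blocks of the class, and condition on a value of $x^\circ$ for which $H$ holds. The pairs (block of $x$, block of $x^*$) are then independent for different blocks of the class. Pass from $x^*$ to $\tilde x$ one block at a time. When all other blocks are fixed, the two values of $g$ are functions $F,F'$ of the contents of the current block. So by Lemma~\ref{sampler} the probability that the pair of values lies in $\rho$ changes by at most $i^{-2}$ at the block of length $i$.

We may pass to the limit over infinitely many blocks. Indeed, given $x^\circ$, all the intermediate sequences and $\tilde x$ are uniformly distributed among the sequences with the given $y$. On this set the finite-valued Borel function $g$ can be approximated in measure by functions of finitely many bits.

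The total change is at most $\sum_{i\ge\sqrt n}i^{-2}=o(1)$. Hence
\[
\Pr\bigl[H\text{ and }(g(x),g(\tilde x))\notin\rho\bigr]\to0.
\]
The triple $(x^\circ,x',\tilde x)$ has the same distribution as $(x^\circ,x,\tilde x)$, so the same is true with $x'$ in place of $x$. The triangle inequality for $E$ now gives~\eqref{resample}.

\textbf{3}. Resample the late blocks of all $q$ classes, one class after another, and call the result $x''$. The prefix $(x)_m$ does not change, so at each step $\Delta$ changes by at most the distance between the two values of $g$, plus $O(\log n)$. If $\Delta(x)\ge3\eps n$, then by~\eqref{resample} and induction, outside an event of vanishing probability, $\Delta$ stays above $2\eps n$ and
\[
E(g(x),g(x''))\le3q\beta n+o(n)<\eps n/2.
\]

However, this last event has vanishing probability. To see this, generate the pair differently: take independent uniform sequences $x''$ and $e$, and let $x$ agree with $x''$ up to position $m$ and with $e$ after it. For a fixed $e$, let $Z$ be an oracle that gives $g(x)$ as a function of $n$ and $(x'')_m$. Then
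\[
\KS^Z(g(x''))\le m+\KS(g(x'')\cnd g(x))+O(\log n).
\]
By step 1 the left-hand side is $n-o(n)$ for almost all $x''$, while $m\le(1-\eps)n$.

Therefore $\Delta(x)<3\eps n$ with high probability. Since $\eps$ is arbitrary,
\begin{equation}\label{prob}
\KS((x)_n\cnd g(x))/n\to0\quad\text{in probability, for uniform } x.
\end{equation}
The same holds for $\KS(g(x)\cnd(x)_n)/n$ by the chain rule, because $g(x)$ has $n$ bits and $\KS((x)_n)=n-o(n)$ almost surely.

\textbf{4}. Finally, let $x$ be arbitrary. Take a uniform $y$ and put $z=x\oplus y$. Then $z$ is uniform and $f(z)\preceq(f(x),f(y))$. Given $g(x)$ and $(y)_n$, we can successively find $g(y)$, $g(z)$, $(z)_n$ and $(x)_n$. By this relation and step 3, with high probability each transition costs $o(n)$ bits. Also, with high probability $(y)_n$ has complexity $n-o(n)$ given $(x)_n$ and $g(x)$. The chain rule then allows us to remove $(y)_n$ from the condition, so $\KS((x)_n\cnd g(x))=o(n)$.
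\end{proof}

\subsubsection*{Discussion}

Covering arguments like Kaufman's are the usual way to bound the dimensions of all images at once. Theorems~\ref{packing} and~\ref{hausdorff} show that, for analytic sets and bounds of the form~\eqref{main}, nothing is lost by looking for such an argument, provided that we allow countably many pieces and, for Hausdorff dimension, an exceptional set.

Some definability assumption is needed. Under the continuum hypothesis there is an uncountable set $G\subset[0,1]^2$ that meets every null set in a countable set. Both projections of any subset of $G$ have dimension $0$ if the subset is countable, and $1$ otherwise. So $G$ satisfies (a) in both theorems with $\lambda=1$. It does not satisfy (c), because sets that satisfy (c) with $\lambda=1$ are null.

We have considered only inequalities with two terms. It would be interesting to know which of the statements in Shen's theorem hold for all subsets of a given analytic set when there are more terms. We also do not know whether pairs are enough in Theorem~\ref{rigid}, or whether the bijection there has to be Borel.

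\end{document}
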